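# Convergence and Oracle Complexity of a Multiscale Interior Point Algorithm for Continuous Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an interior point algorithm for the continuous minimax problem with nonlinear equality constraints and nonnegative variables. It calls an oracle for approximate global maximization and solves convex barrier subproblems. No convexity, concavity or bound on the number of maximizers is assumed. Suppose that the data are twice continuously differentiable, the maximizing variable lies in a compact subset of $\mathbb R^m$, and the iterates are bounded. Then either the iterates accumulate at a singular point of the constraints, or the first-order conditions are met to accuracy $\varepsilon$ after $O(\varepsilon^{-4+4/(m+2)})$ maximizations. The best previous exponent that is independent of the number of minimizing variables was $4$. For problems with a Lipschitz gradient and no equality constraints, our bound does not depend on that number. We also show that, when that number is unrestricted, the bound is optimal up to an absolute constant, for every $m$ and among all randomized algorithms that use maximizations and gradient evaluations.

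**Keywords** Worst case analysis · Continuous minimax algorithms · Interior point methods · Semi-infinite programming · Oracle complexity

## 1 Formulation of the Problem

Rustem, Žaković and Parpas [1] study an interior point algorithm for

$$\min_x\max_{y\in Y}\{f(x,y)\mid g(x)=0,\ x\ge 0\},\tag{1}$$

where $x\in\mathbb R^n$ and $Y$ is compact. Write

$$\Phi(x)=\max_{y\in Y}f(x,y),\qquad \partial\Phi(x)=\operatorname{conv}\{\nabla_xf(x,y)\mid f(x,y)=\Phi(x)\}.$$

Their main result [1, Theorem 2.2] states that, for a fixed barrier parameter $\mu>0$, the algorithm reaches a solution of

$$0\in\partial\Phi(x)-\nabla g(x)^t\lambda-z,\qquad g(x)=0,\qquad Xz=\mu e,\qquad x,z\ge0.\tag{2}$$

Here $\nabla g$ is the Jacobian, $X=\operatorname{diag}(x)$ and $e$ is the vector of ones. For $\mu=0$ these are the first-order conditions of (1).

That theorem assumes that enough maximizers have been identified, that the Newton systems are solvable, and that the penalty parameter settles. It gives no rate. Its step size analysis also uses the claim that a short step creates no new maximizer [1, Lemma 2.7], which can fail, for example for $f(x,y)=xy-y^2/2$. In this paper we obtain (2) with a different algorithm and without those assumptions, allow $\mu\to0$, and determine how many maximizations are needed.

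Classical methods for (1) rest on discretization and exchange [2, 3]. Recent complexity results assume concavity in $y$ [4] or a sufficiently small set $Y$ [5]. For general smooth $f$, gradient descent with a maximization oracle finds an $\varepsilon$-stationary point of $\Phi$ in $O(\varepsilon^{-4})$ calls [6], as does the subgradient method for any Lipschitz weakly convex function [7]. Li and Pan [8] proved that the exponent $4$ is optimal for weakly convex functions. Solving each proximal subproblem by a cutting plane method lowers the exponent but introduces a factor $n$. A fixed grid in $Y\subset\mathbb R^m$ gives exponents that grow without bound with $m$.

We show that the exponent is

$$2+\frac{2m}{m+2}=4-\frac4{m+2},$$

which is $8/3$ for $m=1$, $3$ for $m=2$, and less than $4$ for every $m$. The upper bound is in Theorem 2.1, Corollary 2.1 and Theorem 2.2. The matching lower bound, for problems without equality constraints and with $n$ large, is Theorem 3.1. We count maximizations and function evaluations, not arithmetic operations. The convex subproblems need no evaluations and are assumed to be solved exactly.

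Several ingredients are known. Barrier cutting plane methods appear in [9, 10], aggregation of cuts in [11], and hierarchies of separated points in cover trees [12]. The exponent $2m/(m+2)$ occurs in the entropy of convex hulls [13] and in the rate of the orthogonal greedy algorithm [14]. What is new in the algorithm is the rule that decides, by comparing the barrier slack of a cut with its scale, whether to aggregate or to add a cut.

Throughout, $f$, $\nabla_xf$, $g$ and $\nabla g$ are continuous, and norms are Euclidean or the induced operator norms. We use two conditions on a convex set $S\subset\mathbb R^n_+$.

**(A1)** On $S$, each $\nabla_xf(\cdot,y)$ is $L$-Lipschitz and $\nabla g$ is $L_g$-Lipschitz.

**(A2)** There are $G>0$ and $m\ge1$ with the following property. For $x\in S$ and $\rho>0$, any subset of $\{\nabla_xf(x,y)\mid y\in Y\}$ whose points are more than $\rho$ apart has at most $\max\{1,(G/\rho)^m\}$ elements.

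If $Y$ lies in a ball of radius $D$ in $\mathbb R^m$ and $\nabla_xf(x,\cdot)$ is $L$-Lipschitz, then (A2) holds with $G=4LD$, by comparison of volumes. Both conditions therefore hold on bounded sets when $f$ and $g$ are twice continuously differentiable, as in [1]. For an arbitrary compact $Y$, (A2) holds on bounded sets with $m=n$. The algorithm uses none of $L$, $L_g$, $G$, $m$.

The merit function, for $x>0$, is

$$\Psi(x)=\Phi(x)+c\|g(x)\|-\mu\sum_{i=1}^n\log x^i .$$

An *$\eta$-maximizer* at $x$ is a point $y\in Y$ with $f(x,y)\ge\Phi(x)-\eta$. At the current iterate $x$, put

$$\ell_y(d)=f(x,y)+\nabla_xf(x,y)^td,\qquad R(d)=c\|g(x)+\nabla g(x)d\|-\mu\sum_{i=1}^n\log(x^i+d^i).$$

The algorithm keeps a bundle of *cuts* $\ell_1,\dots,\ell_N$, each a convex combination of functions $\ell_y$. Cut $i$ has a gradient $q_i$, a fixed *anchor* $\bar q_i\in\mathbb R^n$, and a fixed integer *level* $j_i\ge0$. Given $\sigma,\eta,K>0$ and $\tau_0$, the trial step is found by minimizing

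$$W(d,\tau)=\frac{\|d\|^2}{2\sigma^2}+\frac K\eta\max\{0,\tau+R(d)-\tau_0\}-\sum_{i=1}^N\log\frac{\tau-\ell_i(d)}{\eta}\tag{3}$$

over $x+d>0$, $\tau>\max_i\ell_i(d)$.

This domain is never empty. The function $W$ is strictly convex and tends to $+\infty$ at the boundary of the domain. It also does so at infinity, since $R$ has an affine minorant and the logarithms grow sublinearly. Hence there is a unique minimizer $(d,\tau)$. Put

$$s_i=\tau-\ell_i(d),\qquad\omega=\sum_i\frac\eta{s_i},\qquad\beta_i=\frac{\eta}{\omega s_i},\qquad z^i=\frac{\mu}{x^i+d^i}.$$

Optimality in $\tau$ gives

$$0<\omega\le K,\qquad \tau+R(d)\ge\tau_0,\qquad \tau+R(d)=\tau_0\ \text{ if }\omega<K.\tag{4}$$

Optimality in $d$ gives a vector $\lambda$ with $\|\lambda\|\le c$ and $-\lambda^t(g+\nabla g\,d)=c\|g+\nabla g\,d\|$ such that

$$p:=\sum_i\beta_iq_i-\nabla g(x)^t\lambda-z=-\frac{\eta}{\omega\sigma^2}\,d.\tag{5}$$

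Expanding the cuts, we write $\sum_i\beta_i\ell_i=\sum_y\beta^y\ell_y$, where the $\beta^y$ are convex weights on finitely many points of $Y$.

**Inner Iteration**

**Step 0:** *Initialization.* Given $x>0$ and $c,\mu,\varepsilon,\eta>0$, set $K=128$.

**Step 1:** *Start a cycle.* Compute an $\eta$-maximizer $y_0$ at $x$. Set

$$\psi=f(x,y_0)+R(0),\qquad\tau_0=\psi-4\eta,\qquad\sigma=\frac{3\eta}{\varepsilon\sqrt K},\qquad\gamma=\frac{\varepsilon\sqrt K}6 .$$

Reset the bundle to the single cut $\ell_{y_0}$, with anchor $\nabla_xf(x,y_0)$ and level $\log_2K$.

**Step 2:** *Interior point step.* Minimize (3). If $\omega=K$, stop and return $(x,\beta,\lambda,z)$.

**Step 3(a):** *Test for descent.* Compute an $\eta$-maximizer $y$ at $x+d$, and set

$$\psi^+=f(x+d,y)+c\|g(x+d)\|-\mu\sum_i\log(x^i+d^i).$$

If $\psi^+\le\psi-2\eta$, replace $x$ by $x+d$ and go to Step 1.

**Step 3(b):** *Test the linearization.* If $\ell_y(d)+R(d)<\psi-3\eta$, halve $\eta$ and go to Step 1.

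**Step 4(a):** *Locate the new gradient.* Let $q=\nabla_xf(x,y)$. Among the cuts with $\|q-\bar q_i\|\le2^{j_i}\gamma$, choose a cut $i$ of least level. If there is none, double $K$ and go to Step 1.

**Step 4(b):** *Aggregate or add.* Let $\delta=\ell_y(d)-\ell_i(d)$. If $\delta\ge2^{j_i}\eta$, replace $\ell_i$ by $\ell_i+(s_i/\delta)(\ell_y-\ell_i)$. Otherwise add the cut $\ell_y$, with anchor $q$ and level $j_i-1$.

**Step 4(c):** *Check the size of the bundle.* If $\sum_i(j_i+1)>K$, double $K$ and go to Step 1. Otherwise go to Step 2.

**Outer Iteration**

Choose $x_0>0$, $c>0$ and a nonincreasing positive sequence $\mu_l$ with limit $\mu_*\ge0$. For $l=1,2,\dots$, run the inner iteration from the current point with $\varepsilon=\varepsilon_l=2^{-l}$, $\eta=\varepsilon_l^2$ and $\mu=\mu_l$. If it returns $\|\lambda\|>c/2$, double $c$ and repeat with the same $l$. Otherwise call the returned point $x_l$ and pass to $l+1$.

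Each maximization is accompanied by a bounded number of evaluations of $f$, $g$ and their first derivatives in $x$. It is therefore enough to count maximizations.

## 2 Convergence Results

A *cycle* runs from one visit to Step 1 to the next, or to termination. Within a cycle $x$, $\eta$ and $K$ are fixed, $2\sigma\gamma=\eta$, and $N\le K$ at every visit to Step 2. Let $h(u)=u-1-\log u\ge0$, and define

$$E=\sum_y\beta^y\big(\Phi(x)-f(x,y)\big)+\big(c\|g(x)\|+\lambda^tg(x)\big)+\mu\sum_{i=1}^nh\Big(\frac{x^iz^i}\mu\Big).$$

All three terms are nonnegative. Together with $p$, they measure the violation of (2).

**Lemma 2.1** *At every visit to Step 2, $\|d\|^2\le6K\sigma^2=54\eta^2/\varepsilon^2$. If $\omega=K$, then $\|p\|\le\varepsilon$ and $E\le6\eta$. If $\omega<K$, then $\min W\le4K$.*

*Proof* Substituting the definitions of $p$, $\lambda$ and $z$ gives

$$E=\Psi(x)-\sum_i\beta_i\ell_i(d)-R(d)+p^td.$$

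We have $\sum_i\beta_i\ell_i(d)=\tau-N\eta/\omega$. By (4), $\tau+R(d)\ge\tau_0\ge\Psi(x)-5\eta$. With (5) this yields

$$0\le E\le5\eta+\frac\eta\omega\Big(N-\frac{\|d\|^2}{\sigma^2}\Big).$$

Hence $\|d\|^2/\sigma^2\le5\omega+N\le6K$.

If $\omega=K$, then $E\le6\eta$, and (5) gives $\|p\|\le\sqrt6\,\eta/(\sigma\sqrt K)\le\varepsilon$. If $\omega<K$, the middle term of (3) vanishes by (4). Then $\min W\le3K+\sum_i\log(\eta/s_i)\le3K+\omega\le4K$. □

The next lemma is the key estimate. An aggregation raises $\min W$ by a fixed amount, while the loss from an addition depends only on the level of the cut.

**Lemma 2.2** *Step 4(b) is well defined, and every cut satisfies $\|q_i-\bar q_i\|\le2^{j_i}\gamma$. An aggregation increases $\min W$ by at least $1/2$. The addition of a cut of level $j-1$ decreases $\min W$ by at most $2j$.*

*Proof* When Step 4 is reached, Step 3(b) and (4) give $\ell_y(d)\ge\tau+\eta$. Therefore

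$$\delta\ge s_i+\eta.\tag{6}$$

So $0<s_i/\delta<1$, and a cut of level $0$ is always aggregated. An aggregation forms a convex combination of two gradients in the ball of radius $2^{j_i}\gamma$ about $\bar q_i$. This proves the first assertion by induction. With $j=j_i$, it follows that

$$\sigma\|q-q_i\|\le2^{j+1}\sigma\gamma=2^j\eta.\tag{7}$$

Let $W_*$ be the old minimum, attained at $(d,\tau)$, and let $W^+$ be the function (3) for the new bundle. Take $(d',\tau')$ in the domain of $W^+$. Put $s_k'=\tau'-\ell_k(d')$ for the old cuts and $t=\|d'-d\|/\sigma$. Denote the sum of the first two terms of (3) by $V$. The optimality conditions and the convexity of the second term give

$$V(d',\tau')\ge V(d,\tau)+\frac{t^2}2+\sum_k\Big(\frac{s_k'}{s_k}-1\Big).\tag{8}$$

When the logarithmic terms are included, each unchanged cut $k$ contributes $h(s_k'/s_k)\ge0$ to the resulting lower bound for $W^+(d',\tau')-W_*$.

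Consider an aggregation. The new slack of cut $i$ is $s^+=s_i'-(s_i/\delta)(\ell_y-\ell_i)(d')$. Using (8) and $-\log(s^+/s_i)\ge1-s^+/s_i$, we get

$$W^+(d',\tau')-W_*\ge\frac{t^2}2+\frac{s_i'-s^+}{s_i}=\frac{t^2}2+1+\frac{(q-q_i)^t(d'-d)}{\delta}\ge\frac{t^2}2+1-t\ge\frac12 .$$

Here we used (7) and $\delta\ge2^j\eta$.

Consider an addition, so that $j\ge1$ and $s_i<\delta<2^j\eta$. Put $a=\max\{0,s_i'/s_i-1\}$. By (6) and (7), the slack of the new cut satisfies

$$s^+=s_i'-\delta-(q-q_i)^t(d'-d)\le2^j\eta\,(a+t)\le2^j\eta\,(1+a)\,e^{t^2/2}.$$

Also $h(s_i'/s_i)\ge a-\log(1+a)$. Thus (8) gives

$$W^+(d',\tau')-W_*\ge\frac{t^2}2+h\Big(\frac{s_i'}{s_i}\Big)-\log\frac{s^+}\eta\ge a-2\log(1+a)-j\log2 .$$

The minimum of $a-2\log(1+a)$ is $1-2\log2$, so the right side is at least $-2j$. □

**Lemma 2.3** *A cycle contains at most $15K$ maximizations.*

*Proof* We may assume that Step 3 is visited at least twice. Consider the first visit, when the bundle consists of $\ell_1=\ell_{y_0}$. Since Step 4(a) found a cut, $\|q-q_1\|\le K\gamma$. Since $y_0$ is an $\eta$-maximizer, $\ell_y(0)-\ell_1(0)\le\eta$. By (6) and Lemma 2.1,

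$$s_1\le\delta-\eta\le K\gamma\|d\|\le\tfrac43K^{3/2}\eta .$$

So the first value of $\min W$ is at least $-\log(\frac43K^{3/2})\ge-K$.

Now consider any later visit to Step 3, preceded by $N_a$ aggregations in this cycle. By Step 4(c), at most $K-8$ cuts have been added. By Step 4(c) and Lemma 2.2, they have lowered $\min W$ by at most $2K$ in total. Lemma 2.1 gives $-K+N_a/2-2K\le4K$, that is, $N_a\le14K$. Hence Step 3 is visited at most $15K-7$ times. Step 1 accounts for one more maximization. □

**Lemma 2.4** *Let (A1) and (A2) hold on a convex set containing the iterates and trial points. Then $\eta$ is halved only when $\eta>\varepsilon^2/(27(L+cL_g))$, and $K$ never exceeds*

$$\bar K=\max\big\{128,\ 8(6G/\varepsilon)^{2m/(m+2)}\big\}.$$

*Proof* If $\eta$ is halved, then Step 3, (A1) and Lemma 2.1 give

$$\eta<\psi^+-\ell_y(d)-R(d)\le\tfrac12(L+cL_g)\|d\|^2\le27(L+cL_g)\eta^2/\varepsilon^2 .$$

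This is the first assertion.

For the second, it suffices to show that $K$ is not doubled once $K\ge4(6G/\varepsilon)^{2m/(m+2)}$. Since $8^{2/(m+2)}\le4$, this inequality implies $(G/\gamma)^m\le K/8$. In particular $G\le K\gamma$. By (A2), any two gradients at $x$ are at most $G$ apart. So the first cut is always eligible in Step 4(a).

Step 4(a) chooses a cut of least level. A new anchor of level $j$ is therefore more than $2^j\gamma$ away from all earlier anchors of level $j$. By (A2), there are at most $1+2^{-jm}(G/\gamma)^m$ cuts of level $j$. With $J=\log_2K\ge7$, we obtain

$$\sum_i(j_i+1)\le\frac{(J+1)(J+2)}2+\frac K8\sum_{j\ge0}(j+1)2^{-j}\le\frac K2+\frac K2 .$$

Thus Step 4(c) does not double $K$ either. □

**Theorem 2.1** *Run the inner iteration from $x_0>0$ with $c,\mu,\varepsilon$ fixed and initial value $\eta=\eta_0$. Assume that:*

(i) *(A1) and (A2) hold on a convex set containing the iterates and trial points;*

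(ii) *$\Psi(x_0)-\Psi(x)\le\Delta$ at every iterate $x$.*

*Let $\bar\eta=\min\{\eta_0,\varepsilon^2/(54(L+cL_g))\}$. Then the iteration stops after at most*

$$15\bar K\Big(\frac\Delta{\bar\eta}+\log_2\frac{\eta_0}{\bar\eta}+2\Big)$$

*maximizations. The output satisfies $x,z>0$, $\|\lambda\|\le c$ and*

$$\Big\|\sum_y\beta^y\nabla_xf(x,y)-\nabla g(x)^t\lambda-z\Big\|\le\varepsilon,\qquad E\le6\eta_0 .\tag{9}$$

*Proof* By Lemma 2.4, $\eta\ge\bar\eta$ and $K\le\bar K$ throughout. An accepted step satisfies

$$\Psi(x+d)\le\psi^++\eta\le\psi-\eta\le\Psi(x)-\eta .$$

So at most $\Delta/\bar\eta$ cycles end in Step 3(a). At most $\log_2(\eta_0/\bar\eta)$ cycles end in Step 3(b), and one ends in Step 2. The values of $K$ in the cycles that double $K$ sum to less than $\bar K$. Lemma 2.3 now gives the count, and Lemma 2.1 gives (9). □

The inequality $u\le2h(u)+2$ turns (9) into a complementarity bound:

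$$\sum_y\beta^y\big(\Phi(x)-f(x,y)\big)+x^tz\le2E+2n\mu.\tag{10}$$

To compare with [6–8], let $\mathcal F(m,L,D,\Delta)$ be the class of problems (1) without equality constraints, with $n$ arbitrary and a given starting point $x_0>0$, such that:

- $Y$ lies in a ball of radius $D$ in $\mathbb R^m$;
- $\nabla_xf$ is $L$-Lipschitz in $(x,y)$ on $\mathbb R^n_+\times Y$;
- $\Phi(x_0)-\inf_{x\ge0}\Phi(x)\le\Delta$.

The stationarity measure of those papers is the norm of the gradient of the Moreau envelope,

$$\Theta(x)=2L\|x-\hat x\|,\qquad\hat x=\arg\min_{x'\ge0}\{\Phi(x')+L\|x'-x\|^2\}.$$

**Corollary 2.1** *For a problem in $\mathcal F(m,L,D,\Delta)$, run the inner iteration with $\eta=\varepsilon^2/(27L)$ and $\mu=\min\{\eta/n,\ \varepsilon/(16\|X_0^{-1}e\|)\}$. It stops after at most*

$$15\Big(\frac{54L\Delta}{\varepsilon^2}+2\Big)\max\Big\{128,\ 8\Big(\frac{24LD}\varepsilon\Big)^{2m/(m+2)}\Big\}$$

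*maximizations. The output satisfies*

$$\Big\|\sum_y\beta^y\nabla_xf(x,y)-z\Big\|\le\varepsilon,\qquad\sum_y\beta^y\big(\Phi(x)-f(x,y)\big)+x^tz\le\frac{\varepsilon^2}L,\tag{11}$$

*and $\Theta(x)\le6\varepsilon$.*

*Proof* Here $G=4LD$ and $L_g=0$, and by Lemma 2.4 $\eta$ is never halved. After $k$ accepted steps, Lemma 2.1 gives $\|x-x_0\|\le8k\eta/\varepsilon$. Using $\log u\le u-1$, we obtain

$$k\eta\le\Psi(x_0)-\Psi(x)\le\Delta+\mu\|X_0^{-1}e\|\,\|x-x_0\|\le\Delta+k\eta/2 .$$

Hence $k\le2\Delta/\eta$, and the count follows as in Theorem 2.1. Relations (9) and (10) give (11), because $14\eta\le\varepsilon^2/L$.

Let $\rho=\|\hat x-x\|$. From $\Phi(\hat x)\ge\sum_y\beta^yf(\hat x,y)$, $z^t\hat x\ge0$ and (11),

$$\Phi(x)-L\rho^2\ge\Phi(\hat x)\ge\Phi(x)-\varepsilon^2/L-\varepsilon\rho-L\rho^2/2 .$$

Therefore $\rho\le3\varepsilon/L$. □

We now return to the full problem. Call $x\ge0$ *singular* if there are a unit vector $u$ and a vector $z\ge0$ with

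$$\nabla g(x)^tu+z=0,\qquad x^tz=0,\qquad u^tg(x)=-\|g(x)\|.$$

A singular point is either an infeasible stationary point of $\|g\|$ on $\mathbb R^n_+$, or a feasible point at which the Mangasarian–Fromovitz condition fails.

**Theorem 2.2** *Let (A1) and (A2) hold on every bounded convex subset of $\mathbb R^n_+$, with the same $m$, and let the iterates of the algorithm be bounded. Then every inner iteration terminates, and exactly one of the following occurs.*

(a) *The parameter $c$ is doubled finitely often. Every accumulation point of $\{x_l\}$ satisfies (2) with $\mu=\mu_*$, for some $\lambda$ and $z$. Each $x_l$ satisfies (9) with $\varepsilon=\varepsilon_l$ and $\eta_0=\varepsilon_l^2$, as well as $\|g(x_l)\|\le12\varepsilon_l^2/c$. It is computed with*

$$O\big(\varepsilon_l^{-4+4/(m+2)}\big)$$

*maximizations in total, where the constant does not depend on $l$.*

(b) *The parameter $c$ is doubled infinitely often. Every accumulation point of the points at which it is doubled is singular.*

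*In particular, (a) holds if the closure of the set of iterates contains no singular point.*

*Proof* Trial steps have length at most $8\eta/\varepsilon\le8$. So the iterates and trial points lie in a box $S=[0,B]^n$. For fixed $c$ and $\mu$, $\Psi$ is bounded below on $S$, and Theorem 2.1 shows that each inner iteration terminates.

Suppose that $c$ is eventually constant. The function

$$\Phi(x)+c\|g(x)\|-\mu\sum_i\log(x^i/B)$$

differs from $\Psi$ by a term independent of $x$, and is at least $\min_S\Phi$. It does not increase when a step is accepted or when $\mu$ is reduced. One value of $\Delta$ therefore serves for all later inner iterations. By Theorem 2.1, the $l$th of them costs $O(\varepsilon_l^{-2-2m/(m+2)})$ maximizations. Summing the geometric series gives the count.

At $x_l$ we have $\|\lambda\|\le c/2$, so $\frac c2\|g(x_l)\|\le E\le6\varepsilon_l^2$. The multipliers $\lambda$ are bounded, and by (9) so are the $z$. Pass to a subsequence along which $(x_l,\lambda,z)\to(x_*,\lambda_*,z_*)$. Then $g(x_*)=0$.

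By (9), the vectors $\sum_y\beta^y\big(\nabla_xf(x_l,y),\ \Phi(x_l)-f(x_l,y)\big)$ converge to $(\nabla g(x_*)^t\lambda_*+z_*,\,0)$. By uniform continuity, this limit lies in the compact set

$$\operatorname{conv}\big\{\big(\nabla_xf(x_*,y),\ \Phi(x_*)-f(x_*,y)\big)\mid y\in Y\big\}.$$

Its last coordinate is zero, so only maximizers carry weight. Hence $\nabla g(x_*)^t\lambda_*+z_*\in\partial\Phi(x_*)$.

If $\mu_*>0$, then $h(x_l^iz^i/\mu_l)\le6\varepsilon_l^2/\mu_*\to0$, and so $X_*z_*=\mu_*e$. If $\mu_*=0$, then (10) gives $x_*^tz_*=0$. This proves (a).

Suppose now that $c\to\infty$. At the points where $c$ is doubled, $c/2<\|\lambda\|\le c$. Put $u=\lambda/\|\lambda\|$ and $\tilde z=z/\|\lambda\|$. Dividing (9) and (10) by $\|\lambda\|$ shows that the three nonnegative quantities

$$\|\nabla g(x)^tu+\tilde z\|,\qquad x^t\tilde z,\qquad\|g(x)\|+u^tg(x)$$

are $O(1/c)$. In particular $\tilde z$ is bounded, and passing to a limit proves (b). □

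**Remark 2.1** In [1], the barrier parameter is fixed and $c$ is assumed to settle. This is case (a) with $\mu_l$ constant, which gives the conclusion of [1, Theorem 2.2] together with a rate. The choice $\mu_l=\varepsilon_l^2/n$ gives the first-order conditions of (1) itself.

## 3 Optimality Results

We show that the bound in Corollary 2.1 cannot be improved. An algorithm may now make two kinds of *call*:

- an *evaluation* at any $(x,y)\in\mathbb R^n\times Y$, which returns $f(x,y)$ and its full gradient;
- a *maximization* at any $x\in\mathbb R^n$, which returns an exact global maximizer $y$, together with $f(x,y)$ and its full gradient.

The hard problem is a chain of $T$ stages, in the manner of [15], with smooth gates similar to those of [16]. Chaining nonsmooth blocks is also the strategy of [8]. Here the blocks must fit into an $m$-dimensional set $Y$ and must resist both kinds of call. In each stage the descent direction is visible only near one hidden point of $Y$. That point is not a maximizer until $K$ hidden bits have been matched.

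The notation below is local to this section, and $C$ denotes absolute constants. Fix the following $C^\infty$ functions on $\mathbb R$:

- $\chi$, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$;
- $\zeta(u)=\int_0^u\chi$;
- $\theta$, nondecreasing, constant on each side of $[-1,6]$, with $\theta(u)=u$ on $[0,5]$.

Let $K,T\ge1$ be integers and $M=8KT^2$. Write $x=(w,v_1,\dots,v_T)$ with $w\in\mathbb R^K$ and $v_t\in\mathbb R^M$. Stage $t$ has a *secret*, consisting of $j_t\in\{1,\dots,M\}$, $k_t\in\{1,\dots,K\}$ and $b_t\in\{0,1\}^K$. With $e_j$ the $j$th unit vector, define

$$r_t=\|v_t-8e_{j_t}\|,\qquad a_t=\chi(r_t-2)\,\chi\Big(1-\sum_{s<t}\chi(r_s-1)\Big),$$

$$H_t=a_t\,\chi(r_t/40),\qquad u_i=K\theta(w^i/\sqrt K)-3\sum_tb_t^ia_t,$$

$$F=A\sum_t\chi(r_t/5)+\sum_t\zeta(\|v_t\|-16)+\sum_i\zeta(w^i-4\sqrt K).$$

The absolute constant $A$ is fixed in Lemma 3.2. If $a_t\ne0$, then $r_t>2$, which forces $a_s=0$ for all $s>t$. So at most one $a_t$ is nonzero at any point. Moreover, all derivatives of $a_t$ vanish wherever $a_t=0$.

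Let $Y\subset\mathbb R^m$ be a ball of radius $D_0\ge6K^{1/2+1/m}$. By comparison of volumes, a maximal set of points of $Y$ more than $2\sqrt K$ apart has at least $(D_0/(2\sqrt K))^m\ge3K$ elements. Choose $3K$ such points $y_i^+,y_i^-,y_i^0$, $1\le i\le K$. With $\varphi(y)=\chi(1-\|y\|^2/K)$, put

$$f(x,y)=F+\sum_i\big(\varphi(y-y_i^+)-\varphi(y-y_i^-)\big)u_i+\sum_t\varphi(y-y^0_{k_t})H_t .$$

The $3K$ bumps have disjoint supports, so

$$\Phi=F+\max\{|u_1|,\dots,|u_K|,H_1,\dots,H_T\}.\tag{12}$$

The maximizer is selected as follows. If some $|u_i|$ attains the maximum in (12), take the least such $i$, and return $y_i^+$ if $u_i\ge0$ and $y_i^-$ otherwise. If not, return $y^0_{k_t}$ for the $t$ with $H_t>0$.

**Lemma 3.1** *The function $f$ is $C^\infty$ and $\|\nabla^2f\|\le L_0$, for an absolute constant $L_0\ge1$. For $x_0=e/n$, we have $\Phi(x_0)-\inf\Phi\le(A+3)T$.*

*Proof* Every function of $r_t$ or $\|v_t\|$ used above is flat at zero. Each is thus a smooth function of $v_t$ with bounded first and second derivatives.

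Let $\Sigma_t=\sum_{s<t}\chi(r_s-1)$. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'^2\le C\chi$. Hence $\|\nabla\Sigma_t\|^2\le C\Sigma_t$. The Hessian of $\Sigma_t$ is block diagonal and bounded, and $\chi(1-\Sigma_t)$ is flat where $\Sigma_t\ge1$. So $a_t$ and $H_t$, with their first and second derivatives, are bounded by $C$.

At most one $a_t$ is nonzero, and therefore

$$|u_i|\le CK,\qquad\|\nabla u_i\|\le C\sqrt K,\qquad\|\nabla^2u_i\|\le C .$$

On the other hand, $0\le\varphi\le1$, $\|\nabla\varphi\|\le C/\sqrt K$ and $\|\nabla^2\varphi\|\le C/K$. At each $(x,y)$, at most one product in $f$ contributes to the Hessian, and its contribution is at most $C$. The Hessian of $F$ is block diagonal and bounded.

Finally, $\Phi\ge0$ everywhere, while $F(x_0)\le AT$ and the maximum in (12) is at most $3$ at $x_0$. □

**Lemma 3.2** *There are absolute constants $A$ and $\varepsilon_0\in(0,1)$ such that $\Theta(x)\le\varepsilon_0$ implies $r_T(x)<5$. Here $\Theta$ is defined with $L=L_0$.*

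*Proof* The gradients of $u_i$ and $H_s$ with respect to any block $v_t$ are bounded by a constant $C_1$ that does not depend on $A$. Choose $A$ so that $(A/5)\chi'(r/5)\ge C_1+1$ for $1\le r\le3$.

We claim that at every $x\ge0$ with $r_T>1$ there is a feasible direction $d$ with $\|d\|\le2$ and $\Phi'(x;d)\le-c_0$, for an absolute constant $c_0\in(0,1]$. Let $t$ be the least index with $r_t>1$. Let $d_v$ be the unit direction that moves $v_t$ toward $8e_{j_t}$. This direction is feasible, and it does not increase $\zeta(\|v_t\|-16)$.

*Case 1: some $w^i\ge5\sqrt K$.* Decrease $w^i$ at unit rate. Then $F$ decreases at rate $1$. Since $u_i>0$ and $\theta$ is nondecreasing, the maximum in (12) does not increase.

*Case 2: $r_t\le3$.* Take $d=d_v$. Then $F$ decreases at rate at least $C_1+1$, and the maximum increases at rate at most $C_1$.

*Case 3: $r_t>3$ and all $w^i<5\sqrt K$.* Take $d=d_v+d_w$, where $d_w^i=-\operatorname{sign}(u_i)/\sqrt K$. For short steps, $a_t=1$ and all other $a_s$ vanish. Thus $u_i=\sqrt Kw^i-3b_t^i$ and $H_t=\chi(r_t/40)>0$.

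The direction is feasible, because $u_i>0$ implies $w^i>0$. Each nonzero $|u_i|$ decreases at rate $1$, and any $u_i$ that is zero is inactive in (12). Neither $H_t$ nor any term of $F$ increases, since $w^i>4\sqrt K$ implies $u_i>0$.

If $r_t\le30$, then $H_t$ decreases at rate at least $\min_{3\le r\le30}\chi'(r/40)/40>0$, so the maximum decreases at a rate bounded away from zero. If $r_t>30$, then $\|v_t\|>22$, and $\zeta(\|v_t\|-16)$ decreases at rate at least $(\|v_t\|-8)/(\|v_t\|+8)\ge1/3$. This proves the claim.

Put $\varepsilon_0=c_0/4$, and let $\Theta(x)\le\varepsilon_0$. The optimality of $\hat x$ gives $\Phi'(\hat x;d)\ge-\varepsilon_0\|d\|$ for every feasible direction $d$. By the claim, $r_T(\hat x)\le1$. Since $\|x-\hat x\|\le1$, we get $r_T(x)\le2$. □

**Lemma 3.3** *Let all components of the secrets be independent and uniformly distributed. A deterministic algorithm that makes $Q\le KT/24$ calls returns a point with $r_T\ge5$ with probability at least $1/2$.*

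*Proof* We run the algorithm against a simulator that reads the secrets only as needed. The simulator has a current stage $t$, initially $1$, and knows the secrets of all earlier stages. To *open* stage $t$ is to read its whole secret, answer the pending call, and increase $t$ by one.

The simulator answers as if $\chi(r_s/5)$, $\chi(r_s-1)$ and $\chi(r_s-2)$ were identically $1$ for all $s\ge t$. Its answer is the true one whenever the queried point has $r_s\ge5$ for all $s\ge t$. In the modified function, $a_s=0$ for $s>t$, and $a_t$ is known. The only unknowns are the bits $b_t^i$ and the term $\varphi(y-y^0_{k_t})H_t$, in which $0\le H_t\le a_t$.

*Evaluations.* The point $y$ lies in the support of at most one bump. If that bump is centered at $y_i^\pm$, read $b_t^i$. If it is centered at $y_k^0$, test whether $k=k_t$, and open the stage if so. In every case the answer is then determined.

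*Maximizations.* If $a_t=0$ at the queried point, the answer is already determined. Otherwise, the two possible values of $u_i$ differ by $3a_t$. So the larger possible value $U_i$ of $|u_i|$ satisfies $U_i\ge\frac32a_t>H_t$.

Read the unread bits in order of decreasing $U_i$, breaking ties by increasing index, until one gives $|u_i|=U_i$. Each reading ends this process with conditional probability at least $1/2$. When it does, neither $H_t$ nor an unread index can be selected, so the answer is determined. If the unread bits run out first, open the stage.

We now bound the expected number of stages opened, in three groups.

- Apart from openings, a call reads at most two bits in expectation. So at most $2Q/K$ stages, in expectation, are opened because their $K$ bits ran out.
- A test made while fewer than $K/2$ values of $k_t$ have been excluded succeeds with conditional probability at most $2/K$. Such tests open at most $2Q/K$ stages in expectation.
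- Any other stage opened by a test has used at least $K/2$ calls. There are at most $2Q/K$ such stages.

The expected total is at most $6Q/K\le T/4$. By Markov's inequality, stage $T$ is opened with probability at most $1/4$.

Until stage $s$ is opened, the simulated run does not depend on $j_s$. The balls of radius $5$ about the points $8e_j$ are disjoint. So for each call, and for the output, the probability that stage $s$ is unopened and $r_s<5$ is at most $1/M$. The probability that this ever happens is at most $(Q+1)T/M\le1/4$.

Outside these two events, the true and simulated runs coincide, and the output has $r_T\ge5$. □

**Theorem 3.1** *There is an absolute constant $\kappa>0$ with the following property. Let $m\ge1$ be an integer, let $L,D,\Delta>0$, and let $0<\varepsilon\le\kappa\min\{LD,\sqrt{L\Delta}\}$. Consider any randomized algorithm that makes at most*

$$\kappa\,\frac{L\Delta}{\varepsilon^2}\Big(\frac{LD}\varepsilon\Big)^{2m/(m+2)}$$

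*calls. Then there are a problem in $\mathcal F(m,L,D,\Delta)$ and a selection of exact maximizers for which its output has $\Theta(x)>\varepsilon$ with probability at least $1/2$. In this problem $f$ is $C^\infty$, its full gradient is $L$-Lipschitz, $Y$ is a ball, and $n$ is bounded by a polynomial in $L\Delta/\varepsilon^2$ and $LD/\varepsilon$.*

*Proof* Put $\alpha=L_0\varepsilon/(L\varepsilon_0)$ and $D_0=D/\alpha$, and choose

$$K=\big\lfloor(D_0/6)^{2m/(m+2)}\big\rfloor,\qquad T=\Big\lfloor\frac{\varepsilon_0^2\,L\Delta}{(A+3)L_0\,\varepsilon^2}\Big\rfloor .$$

Both are at least $1$ if $\kappa$ is small, and $D_0\ge6K^{1/2+1/m}$.

Consider the function $(L\alpha^2/L_0)f(x/\alpha,y/\alpha)$, with $y$ in the ball of radius $D$ and starting point $\alpha e/n$. By Lemma 3.1 it belongs to $\mathcal F(m,L,D,\Delta)$, and $n=K+8KT^3$. Its stationarity measure at $x$ is $\varepsilon/\varepsilon_0$ times that of $f$ at $x/\alpha$.

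Since $2m/(m+2)\le2$, the quantity $KT/24$ is at least an absolute constant times $(L\Delta/\varepsilon^2)(LD/\varepsilon)^{2m/(m+2)}$. Take $\kappa$ smaller than this constant. For each value of the algorithm's random seed, Lemmas 3.2 and 3.3 give failure with probability at least $1/2$ over the secrets. Averaging over the seed, some fixed choice of secrets has the stated property. □

Apply Corollary 2.1 with $\varepsilon/6$ in place of $\varepsilon$, and combine it with Theorem 3.1. In the stated range of $\varepsilon$, the number of calls needed to reach $\Theta(x)\le\varepsilon$ on $\mathcal F(m,L,D,\Delta)$ is

$$\frac{L\Delta}{\varepsilon^2}\Big(\frac{LD}{\varepsilon}\Big)^{2m/(m+2)}$$

up to absolute constants, for deterministic and randomized algorithms alike.
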